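# Approximation Algorithms without the ε Loss for Max-Vertex Cover$_k$ and Max-Cut$_k$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an edge weighted graph and a number $k$, two basic problems ask for a set $U$ of exactly $k$ vertices. The objectives are:

* Max-Vertex Cover$_k$ : the weight of the edges that have at least one end in $U$.
* Max-Cut$_k$ : the weight of the edges that have exactly one end in $U$.

Under the Unique Games Conjecture they are NP-hard to approximate within any constant above $\alpha_{VC}\approx0.929$ and $\alpha_{Cut}\approx0.858$ respectively. Known algorithms come within $\varepsilon$ of these ratios in time exponential in $1/\varepsilon$, a cost incurred in controlling the size of $U$. We show that no $\varepsilon$ need be lost. We give randomized polynomial time algorithms with ratios $\alpha_{VC}+\Omega(1/k)$ and $\alpha_{Cut}+\Omega(1/k)$, for all $k$. These guarantees are unconditional, and their proofs use no computer calculations.

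## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with nonnegative edge weights $w_{ij}$, and let $1\le k<n$. In Max-Vertex Cover$_k$ (Max-VC$_k$) one seeks $k$ vertices that touch as much weight as possible. In Max-Cut$_k$ one seeks $k$ vertices that are joined to the other $n-k$ by as much weight as possible.

Feige and Langberg [FL01], following Frieze and Jerrum [FJ97], treat these problems in three steps. They solve a semidefinite relaxation, round it to a set of roughly the right size, and then *fix* the size. The last step has no counterpart in the Max-Cut algorithm of [GW95], and it lowers the approximation ratio. Later work reduced the loss to an arbitrary constant $\varepsilon>0$, with a running time that explodes as $\varepsilon$ tends to zero.

We ask whether fixing the size has to cost anything. Is the limiting ratio achieved by a single polynomial time algorithm, or only approached by a sequence of ever slower ones? We show that it is achieved.

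To define the ratios, let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\Gamma_\rho(x,y)=\Pr[X\le\Phi^{-1}(x),\,Y\le\Phi^{-1}(y)]$, where $X,Y$ are standard normal with correlation $\rho$. Put

$$\beta=\max_{0<m<1/2}\frac{\Gamma_{-m/(1-m)}(m,m)}{2m},\qquad \alpha_{VC}=1-\beta,\qquad \alpha_{Cut}=1-2\beta .$$

The maximum is attained at a unique point $q$ (Lemma B.1). Numerically, $q\approx0.365$ and $\beta\approx0.071$.

### 1.1 Previous work and our results

| Problem | Source | Approximation ratio | Time |
|---|---|---|---|
| Max-VC$_k$ | [AS99] | $3/4$ | polynomial |
| | [FL01] | slightly above $3/4$ | polynomial |
| | [RT12, Man19] | $\alpha_{VC}-\varepsilon$ | exponential in $\mathrm{poly}(1/\varepsilon)$ |
| | **Theorem 2.2** | $\alpha_{VC}+\Omega(1/k)$ | polynomial |
| Max-Cut$_k$ | [AS99] | $1/2$ | polynomial |
| | [FL01] | slightly above $1/2$ | polynomial |
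| | [RT12, MPV25] | $\alpha_{Cut}-\varepsilon$ | exponential in $\mathrm{poly}(1/\varepsilon)$ |
| | **Theorem 3.1** | $\alpha_{Cut}+\Omega(1/k)$ | polynomial |

Table 1: Ratios that hold for all $k$. The constants in the rows of [RT12] were identified numerically.

**Max-Vertex Cover$_k$ :** For $k=\Omega(n)$, Raghavendra and Tan [RT12] control the size of the rounded set by conditioning in $\mathrm{poly}(1/\varepsilon)$ levels of the Lasserre hierarchy. Manurangsi [Man19] extends their algorithm to all $k$. The solver of [GS12] speeds up algorithms of this kind, but remains exponential in the number of levels. We achieve the ratio $\alpha_{VC}+\Omega(1/k)$ in polynomial time.

**Max-Cut$_k$ :** The algorithm of [RT12] was extended to all $k$ by Makarychev, Pittu and Vakilian [MPV25], with the same type of dependence on $\varepsilon$. We achieve the ratio $\alpha_{Cut}+\Omega(1/k)$ in polynomial time.

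**Hardness :** Assuming the Unique Games Conjecture, Austrin and Stanković show that the ratios $\alpha_{VC}+\varepsilon$ and $\alpha_{Cut}+\varepsilon$ are NP-hard to achieve for every fixed $\varepsilon>0$ ([AS19], Theorems 3.2 and 3.3, with $\rho=-q/(1-q)$). A proof of the conjecture is announced in [Ope26]. Given the conjecture, our constants are best possible unless NP $\subseteq$ BPP.

**Techniques :** Let $\lambda$ bound the eigenvalues of the suitably normalized covariance matrix of a vector solution. Rounding misses the size $k$ by a relative error of order $\sqrt\lambda$, and the usual fixing step loses that much. Our proof has three parts.

1. A new fixing lemma loses only $O(\lambda)$, apart from a term for strongly correlated edges.
2. There is a point $x^\circ$, determined by the degrees, such that a solution at squared distance $D$ from $x^\circ$ can be rounded with an advantage of $\Omega(D)$ over the worst case ratio. This is a quantitative relative of the argument by *good* and *bad* edges in [FL01].
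3. It therefore suffices to make $\lambda$ small *compared to $D$*. We guess linear functions of an optimal solution until this happens. Each guess increases the relevant distance by a constant factor, so $O(\log k)$ guessed bits suffice.

We round by the Gaussian thresholds of [RT12]. Modifying the biases beforehand is an idea of [ABG16], and outward rotations come from [Zwi99]. A guessed projection is added to a semidefinite program in [AHRS25], with a subspace fixed in advance. Ours is grown from dual solutions. Making progress along directions of large variance is also a theme of [BKS17].

### 1.2 Structure

Section 2 presents the algorithm and analyzes it for Max-VC$_k$. Only one lemma needs a different proof for Max-Cut$_k$, and this is given in Section 3. The Appendix proves the fixing lemma and the inequality for a single edge.

## 2 Max-Vertex Cover$_k$

We use a parameter $\kappa$, equal to 1 for Max-VC$_k$ and to 2 for Max-Cut$_k$. When $\kappa=2$ we assume by symmetry that $k\le n/2$. Write $\alpha=1-\kappa\beta$. Let $w(U)$ be the value of a set $U$, let $Opt>0$ be the optimal value, and let $d_i$ be the weighted degree of vertex $i$. The letter $c$ stands for positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute as well.

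### 2.1 Fractional solutions

For $y\in[0,1]^n$ let $F(y)=\sum_{ij\in E}w_{ij}(y_i+y_j-\kappa y_iy_j)$.

**Lemma 2.1**

*(a) [AS99] If $\sum y_i=k$, a set $U$ of size $k$ with $w(U)\ge F(y)$ can be found in polynomial time.*

*(b) $F$ is concave on every segment whose ends are comparable coordinatewise.*

*(c) If $\sum y_i=k(1+\Delta)$, then moving $y$ straight towards $\mathbf 0$ or $\mathbf 1$ until its sum is $k$ decreases $F$ by at most $|\Delta|\,Opt$.*

*(d) If $\sum y_i\le k$, then $\sum d_iy_i\le4\,Opt$.*

**Proof :** Part (b) holds because the quadratic coefficients are nonpositive.

In (c) let $y'$ be the final point. Concavity and nonnegativity give $F(y)\le(1+|\Delta|)F(y')$. (For $\Delta<0$ use $k\le n/2$ if $\kappa=2$, and monotonicity if $\kappa=1$.) By (a), $F(y')\le Opt$.

For (d) it suffices to bound the total degree of $k$ vertices, which is immediate for $\kappa=1$. For $\kappa=2$ give these vertices the value $1/2$ and spread the remaining $k/2$ over the others. Every edge that meets them then contributes half its weight to $F$. ∎

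### 2.2 An algorithm based on semidefinite programming

**Theorem 2.2** *There is a randomized polynomial time algorithm that, for all $k$ and with high probability, approximates Max-VC$_k$ within a ratio of $\alpha_{VC}+\Omega(1/k)$.*

We scale the weights so that $1\le Opt\le1+c_0/k\le2$, for a small constant $c_0$. Starting from the factor 2 estimate of [AS99], it suffices to try $O(k)$ scalings.

Fix $\delta\le\min(\beta,q)/4$ with $1/\delta$ a positive integer, and define the constants

$$\rho^*=-\frac q{1-q},\qquad \rho_0=\frac{1+|\rho^*|}2,\qquad p=1-\kappa\,\Phi\!\left(\frac{\Phi^{-1}(q)}{\sqrt{1-2q}}\right),\qquad\theta=\frac{1+p}2 .$$

Both partial derivatives of $x+y-\kappa\Gamma_{\rho^*}(x,y)$ at $(q,q)$ equal $p$. Note that $0<p<\theta<1$.

Let $L=\{i: d_i<\theta/k\}$. Let $H=V\setminus L$ if this set has at most $2k/\delta$ elements, and otherwise let $H$ consist of any $2k/\delta$ of them. Define

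$$x^\circ=q\mathbf 1_H,\qquad \mu_i=d_i+1/k,\qquad \|x\|_\mu^2=\sum\mu_ix_i^2 .$$

By Lemma 2.1(d), every $x\in[0,1]^n$ of sum $k$ has $\sum\mu_ix_i\le9$ and $\|x-x^\circ\|_\mu=O(1)$.

**The semidefinite relaxation :** For vectors $v_0,\dots,v_n$ write

$$x_i=\frac{1+v_0v_i}2,\qquad z_{ij}=\frac{(v_0+v_i)(v_0+v_j)}4,\qquad u_{ij}=x_i+x_j-\kappa z_{ij}.$$

A *solution* is a choice of vectors satisfying

$$\text{(SDP)}\qquad\begin{array}{ll}(1)&\sum_i x_i=k\\ (2)&|v_i|=1\quad\text{for }0\le i\le n\\ (3)&\max(0,x_i+x_j-1)\le z_{ij}\le\min(x_i,x_j)\quad\text{for } ij\in E\\ (4)&\sum_{ij\in E}w_{ij}u_{ij}\ge1.\end{array}$$

An optimal set gives a solution with $v_i=\pm v_0$. The *covariance matrix* of a solution is the positive semidefinite $n\times n$ matrix $C_{ij}=\sqrt{\mu_i\mu_j}\,(z_{ij}-x_ix_j)$. We write $\|C\|$ for its operator norm.

**The rounding technique :** Call $i$ *active* if $\delta\le x_i\le1-\delta$, and let $I$ be the set of active vertices. Then $\sum_{i\in I}\mu_i=O(1)$. For $i\in I$ let $\bar v_i$ be the normalized component of $v_i$ orthogonal to $v_0$, and put

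$$\rho_{ij}=\bar v_i\bar v_j=\frac{z_{ij}-x_ix_j}{\sqrt{x_i(1-x_i)x_j(1-x_j)}}.$$

An edge is *steep* if both its ends are active and $|\rho_{ij}|>\rho_0$. Let $\omega$ be the total weight of the steep edges.

A *plan* is a pair $(y,\eta)$. Here $y\in[0,1]^n$ has sum $k$, with $\delta/2\le y_i\le1-\delta/2$ on $I$, and $\eta\in[0,1]^I$. For $i\in I$ put $t_i=\Phi^{-1}(y_i)$ and $\tilde v_i=\sqrt{1-\eta_i^2}\,\bar v_i+\eta_ie_i$, where the $e_i$ are new orthonormal directions. For a standard Gaussian vector $g$ and a real $\tau$, define

$$y(g,\tau)_i=\begin{cases}\mathbf 1[g\tilde v_i\le t_i+\tau]& i\in I\\ y_i& i\notin I.\end{cases}$$

To *round* the plan, sample $g$. As $\tau$ grows, $y(g,\tau)$ runs through a chain of at most $n+1$ points. Form candidates of sum $k$ in two ways:

* Apply Lemma 2.1(c) to each point of the chain.
* For every two points whose sums lie on opposite sides of $k$, take the point of sum $k$ on the segment between them.

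Apply Lemma 2.1(a) to the candidate with the largest $F$.

The *value* of the plan is $W=E[F(y(g,0))]$, and its *gain* is $W-\alpha$. An edge contributes to $W$ its weight times its *value* $y_i+y_j-\kappa\Gamma_r(y_i,y_j)\ge0$. Here $r=\tilde v_i\tilde v_j$ if both ends are active, and $r=0$ otherwise.

**Algorithm $A_{SDP}$ :** Let $K$ be a large constant.

1. Find a solution by Lemma 2.3.
2. Choose a plan by Lemma 2.4.
3. Round the plan.
4. Repeat these steps polynomially many times and output the best set.

**Analysis :** The following lemmas are proved in Section 2.3, Section 2.4 and Appendix A respectively. Their implicit constants do not depend on $K$.

**Lemma 2.3** *For every large constant $K$ there are a constant $a$ and a polynomial time procedure which, with probability at least $(Kk)^{-a}$, returns a solution and a number $\lambda=O(1/K)$ such that $\|C\|\le2\lambda$, and*

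$$\lambda\le\frac2{Kk}\qquad\text{or}\qquad\|x-x^\circ\|_\mu^2\ge\frac{K\lambda}8 .$$

**Lemma 2.4** *From any solution one can compute a plan of gain $s\ge c\,(\|x-x^\circ\|_\mu^2+\omega^2)$. If $|I|<k/2$, then also $s\ge c$.*

**Lemma 2.5 (Fixing lemma)** *Let $\|C\|\le2\lambda$ with $\lambda\le1$. Rounding a plan of value $W$ gives a set of size $k$ and expected weight at least $W-O(\sqrt\lambda)$. If $|I|\ge k/2$, the expected weight is at least $W-O(\lambda+\omega\sqrt\lambda)$.*

**Proof of Theorem 2.2 :** Suppose that step 1 succeeds. If $|I|<k/2$, the gain is $s\ge c$, and rounding loses $O(K^{-1/2})$.

Otherwise some vertex $i$ is active, and $2\lambda\ge C_{ii}\ge\delta/(2k)$. For $K>8/\delta$ this excludes the first alternative of Lemma 2.3. Hence $s\ge cK\lambda=\Omega(1/k)$. Since $\omega=O(\sqrt s)$, rounding loses $O(s/K+s/\sqrt K)$.

For large $K$ the loss is at most $s/2$ in both cases, so the expected weight is at least $\alpha+c/k$. The weight never exceeds 2, so with probability $\Omega(1/k)$ it is at least $\alpha+c/(2k)$. Polynomially many repetitions therefore reach this weight with high probability. The constant $c$ does not depend on $c_0$, and taking $c_0\le c/4$ gives the ratio $\alpha+\Omega(1/k)$. ∎

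As is customary, we write as if real computations were exact. Relaxing the constraints by an exponentially small amount makes our feasible programs strictly feasible, and they and their duals can then be solved to exponential precision. The margin $\Omega(1/k)$ absorbs the errors.

### 2.3 Finding a solution

**Proof of Lemma 2.3 :** For a solution let $m_i=\sqrt{\mu_i}\,(x_i-x_i^\circ)$ and $M=C+mm^T$. Both $m$ and $M$ are affine in the inner products $v_iv_j$. Let $\zeta$ be the vector $m$ of a fixed optimal set. For this set $M=\zeta\zeta^T$, and $|\zeta|=O(1)$.

We maintain an orthogonal projection $P$ of $R^n$ and a vector $b$ in its range, which is our guess for $P\zeta$. Initially both are zero. Let $\gamma=1+K^{-1/2}$, and repeat the following steps.

1. Put $\lambda=(1/k+|b|^2)/K$ and $Q=\mathrm{Id}-P$. Minimize $\|QMQ\|$ over the solutions that satisfy
$$\mathrm{tr}(PM)-2bm+|b|^2\le|b|^2/K.\tag{5}$$
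Give up if there is no such solution or if $\lambda>1$. If the minimum is at most $\lambda$, return the minimizer and $\lambda$.
2. Otherwise duality provides a matrix $Y\succeq0$ with $\mathrm{tr}\,Y=1$ and $PY=0$, such that $\mathrm{tr}(YM)>\lambda$ for all these solutions. Write $Y=\sum_l r_lr_l^T$ with orthogonal vectors $r_l$. Let $r=\sum_l\pm r_l$, with independent random signs. Then $|r|=1$ and $Pr=0$.
3. Choose $j\ge0$ with probability $2^{-j-1}$, and let $b'=\gamma^j\sqrt\lambda/2$. Replace $P$ by $P+rr^T$ and $b$ by $b+b'r$.

There are at most $n+1$ rounds. The left side of (5) equals $\mathrm{tr}(PC)+|Pm-b|^2$. A returned solution therefore satisfies

$$\|C\|\le\|PCP\|+\|QCQ\|\le2\lambda,\qquad |m|\ge|b|/2 .$$

If $\lambda>2/(Kk)$, then $|b|^2\ge K\lambda/2$. This gives the required alternative.

Call a state *faithful* if $|P\zeta-b|^2\le|b|^2/K$ and $|b|\le|P\zeta|$. The initial state is faithful. In a faithful state the optimal set satisfies (5), and $\lambda=O(1/K)\le1$. Choose $a$ such that

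$$\tfrac3{32}\,2^{-j-1}\left(1+\frac{\gamma^{2j}}{4K}\right)^a\ge1\qquad\text{for all }j\ge0 .$$

We claim that, started in a faithful state, the procedure returns from a faithful state with probability at least $\lambda^a$. As $\lambda=1/(Kk)$ initially, this proves the lemma.

Use downward induction on the rank of $P$. The claim is clear if step 1 returns. Otherwise $E[(r\zeta)^2]=\zeta^TY\zeta>\lambda$, and $E[(r\zeta)^4]\le3E[(r\zeta)^2]^2$. By the Paley–Zygmund inequality and symmetry, $r\zeta\ge\sqrt\lambda/2$ with probability at least $3/32$. In that event one value of $j$ gives $b'\le r\zeta<\gamma b'$. With this $j$ the new state is faithful, and $\lambda$ is multiplied by $1+\gamma^{2j}/(4K)$. The choice of $a$ completes the induction. ∎

### 2.4 Finding a plan

Let $D(x,y,z)=(x-q)^2+(y-q)^2+z$. For $\kappa=1$ let $D_{ij}=D(x_i,x_j,z_{ij})$. For $\kappa=2$ let $D_{ij}$ be the smaller of this number and $D(1-x_i,1-x_j,1-x_i-x_j+z_{ij})$. The next lemma is proved in Appendix B.

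**Lemma 2.6** *Under the plan $(x,0)$, every edge has value at least $\alpha u_{ij}+c\,u_{ij}D_{ij}$.*

By constraint (4), the gain $s_0$ of this plan thus satisfies

$$s_0\ge\alpha\Big(\sum w_{ij}u_{ij}-1\Big)+c\sum w_{ij}u_{ij}D_{ij},\tag{6}$$

with both terms nonnegative.

Fix $p_-<p<p_+$ with $p_+<\theta$ and $p_->\theta p_+$. Call an edge *typical* if $D(x_i,x_j,z_{ij})\le\varepsilon_0^2$. The constant $\varepsilon_0$ is chosen so small that:

* $q+2\varepsilon_0<1/2$.
* A typical edge has active ends, has $u_{ij}\ge q$, and is not steep.
* For a typical edge, both partial derivatives of $y+y'-\kappa\Gamma_{\rho_{ij}}(y,y')$ lie in $[p_-,p_+]$ whenever $y$ and $y'$ are within $2\varepsilon_0$ of $q$.

**Lemma 2.7** *One can compute a plan of gain $s_1\ge s_0$ such that:*

*(a) The non-typical edges contribute $O(s_1)$ to the value of $(x,0)$.*

*(b) $A:=\sum_{ij\text{ typical}}w_{ij}(x_i+x_j)=1+O(s_1)$.*

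*(c) $\sum_i d_ix_i(x_i-q)^2=O(s_1)$.*

*(d) $\omega^2=O(s_1)$.*

**Proof for $\kappa=1$ :** Take the plan $(x,0)$. By (6) the non-typical edges have $\sum w_{ij}u_{ij}=O(s_0)$. Their contribution exceeds $\alpha$ times this sum by at most $s_0$, which gives (a).

On a typical edge $x_i+x_j=u_{ij}+\kappa z_{ij}$ and $z_{ij}=O(u_{ij}D_{ij})$, so (6) also gives (b). Part (c) follows from (6) and $u_{ij}\ge\max(x_i,x_j)$.

Steep edges are non-typical and have $u_{ij}\ge\delta$, so $\omega=O(s_0)$. Also $\omega\le\sum_{i\in I}d_i=O(1)$, and (d) follows. ∎

**Proof of Lemma 2.4 :** We move mass away from vertices of low degree, and towards unused vertices of high degree. Let

$$L'=L\cup\{i:x_i>1-\delta\},\qquad B=\{i\in H:x_i<\delta\},$$

$$m_1=\frac1k\sum_{i\in L'}x_i\le1,\qquad m_2=\frac{|B|}k\le\frac2\delta,\qquad d(B)=\sum_{i\in B}d_i\ge\theta m_2 .$$

For a small constant $\xi>0$ put

$$y_i=x_i\big(1+\xi(m_1-m_2-\mathbf 1_{L'}(i))\big)+\xi\mathbf 1_B(i).$$

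The sum of $y$ is $k$. Each coordinate moves by $O(\xi)$, and those above $1-\delta$ do not increase. So $(y,0)$ is a plan. We compare it with $(x,0)$.

An end of a typical edge that lies in $L'$ lies in $L$, and $\sum_{i\in L}d_ix_i\le\theta m_1$. By the mean value theorem, the contribution of the typical edges therefore changes by at least

$$\xi\,(p_-m_1A-p_+m_2A-p_+\theta m_1).$$

The non-typical edges contributed $O(s_1)$ before the change. They include all edges that meet $B$. On $B$ we have $\xi\le y_i\le1/2$. Hence an edge with one end in $B$ now has value at least $\xi$, and an edge with two has value at least $2\xi(1-\xi)$.

Using Lemma 2.7(b), the gain of $(y,0)$ is at least

$$\xi(p_--\theta p_+)\,m_1+\xi(1-\xi-p_+/\theta)\,d(B)-O(s_1).$$

Both coefficients are positive for small $\xi$. We choose the better of this plan and the plan of Lemma 2.7. Its gain satisfies

$$s\ge c\,(s_1+m_1+d(B)).$$

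In particular $s\ge c\,\omega^2$. Next we bound $\|x-x^\circ\|_\mu^2$. If $H\ne V\setminus L$, then $|B|\ge2k/\delta-k/\delta\ge k$. Thus $s\ge c$, while the distance is $O(1)$.

Otherwise $V=L\cup H$, with $\mu_i\le2/k$ on $L$ and $\mu_i\le3d_i$ on $H$. The set $L$ contributes at most $2m_1$ to the squared distance, and $B$ contributes at most $3d(B)$. The set $H\setminus B$ contributes $O(s_1)$, by Lemma 2.7(c).

Finally let $|I|<k/2$. Then the $x_i$ of the inactive vertices sum to more than $k/2$. Those in $L$ account for at most $km_1$. The others have $d_i\ge\theta/k$ and $|x_i-q|\ge q/2$, so they account for $O(ks_1)$ by Lemma 2.7(c). Hence $s\ge c$. ∎

## 3 Max-Cut$_k$

**Theorem 3.1** *There is a randomized polynomial time algorithm that, for all $k$ and with high probability, approximates Max-Cut$_k$ within a ratio of $\alpha_{Cut}+\Omega(1/k)$.*

**Proof :** All of Section 2 applies with $\kappa=2$, except for the proof of Lemma 2.7. Inequality (6) now misses two kinds of non-typical edges: complements of typical edges, and edges whose two vectors nearly coincide. We introduce one plan for each kind. We use repeatedly that an edge $ij$ with an inactive end has value at least $\min(y_i,1-y_i)$.

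Call $ij$ a *mirror* edge if $D(1-x_i,1-x_j,1-x_i-x_j+z_{ij})\le\varepsilon_0^2$, and let $\bar A$ be the weight of the mirror edges. As before, the edges that are neither typical nor mirror have $\sum w_{ij}u_{ij}=O(s_0)$, and they contribute $O(s_0)$ to the value of $(x,0)$.

*Moving towards one half.* Let $\eta=0$ and

$$y_i=x_i-\xi(x_i-\tfrac12)_++\xi'(\tfrac12-x_i)_+ .$$

Here $\xi$ is a small constant, and $\xi'\in[0,\xi]$ is chosen to preserve the sum. This is possible since $k\le n/2$.

Typical edges do not lose value. The value of an edge is unchanged when both its coordinates are complemented, so every mirror edge gains $\Omega(\xi)$. An edge at a vertex with $x_i>1-\delta$ now has value at least $\xi/2$. The gain of this plan is therefore at least

$$c\Big(\bar A+\sum_{x_i>1-\delta}d_i\Big)-O(s_0).$$

*Rotating outwards.* Let $d_i'$ be the weight of the non-typical edges at $i$. Take $y=x$ and $\eta_i=\xi d_i'/d_i$, reading $0/0$ as 0.

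Every edge at an active vertex $i$ now has value $\Omega(\eta_i)$. This is clear if its other end is inactive. Otherwise its correlation $r$ is at most $1-\eta_i^2/2$. Its value is at least $x-\Gamma_r(x,x)$, where $x$ is the smaller of its two coordinates, and this is $\Omega(\eta_i)$ by formula (12) of Appendix B.

The correlation of a typical edge changes by $O(\eta_i^2+\eta_j^2)$ and stays in $[-\rho_0,\rho_0]$. So its value changes by $O(\eta_i^2+\eta_j^2)$ too. For small $\xi$ the gain is at least

$$c\sum_{i\in I}d_i'\eta_i-O\Big(\sum_{i\in I}d_i\eta_i^2\Big)-O(s_0+\bar A)\ \ge\ c\sum_{i\in I}\frac{d_i'^2}{d_i}-O(s_0+\bar A).$$

*Conclusion.* The best of these two plans and $(x,0)$ has gain

$$s_1\ge c\Big(s_0+\bar A+\sum_{x_i>1-\delta}d_i+\sum_{i\in I}\frac{d_i'^2}{d_i}\Big).\tag{7}$$

Since $\bar A=O(s_1)$, parts (a) and (b) of Lemma 2.7 follow as for $\kappa=1$. For (c) we divide the vertices into three groups.

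* If $x_i<\delta$, all edges at $i$ are non-typical and have value at least $x_i$ under $(x,0)$. Apply (a).
* The vertices with $x_i>1-\delta$, and the active vertices with $d_i'\ge d_i/2$, have total degree $O(s_1)$ by (7).
* At every other vertex, typical edges carry at least half the degree. Apply (6).

Finally $\omega\le\sum_{i\in I}d_i'$, so (d) follows from (7), the Cauchy–Schwarz inequality and $\sum_{i\in I}d_i=O(1)$. ∎

## 4 Summary and concluding remarks

For Max-VC$_k$ and Max-Cut$_k$, the ratios that Gaussian rounding achieves when the size is right only in expectation can also be achieved, in polynomial time, with the size exactly right. The exponent of the running time is a large constant, which we have not estimated.

Our algorithm solves polynomially many semidefinite programs. We do not know whether one fixed level of the Lasserre hierarchy has the same guarantee. Our results concern the worst case over $k$, and do not improve the larger ratios known at $k=n/2$ [ABG16]. Nor do they cover the other two problems of [FL01], Max-Dense Subgraph$_k$ and Max-Uncut$_k$.

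# Appendix

## A The fixing lemma

We prove Lemma 2.5 by exhibiting a good candidate. A shift of the threshold reduces the relative size error from $\lambda^{1/2}$ to $\lambda^{2/3}$, and an interpolation removes the rest. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Three inequalities :** The Gram matrix of the vectors $\sqrt{\mu_i}\,\bar v_i$, $i\in I$, is a submatrix of $C$ rescaled by bounded factors. So its norm is $O(\lambda)$, and in particular $\mu_i=O(\lambda)$ on $I$. Rotation contracts these vectors and adds a diagonal matrix with entries at most $\mu_i$. Hence

$$\sum_{i\in I}\mu_i\tilde v_i\tilde v_i^T\preceq\Lambda\,\mathrm{Id}\qquad\text{for some }\Lambda=O(\lambda).$$

A *term* $a$ is an active vertex $i$, with $\mu_a=\mu_i$, or a non-steep edge $ij$ with active ends, with $\mu_a=w_{ij}$. Let $P_a$ project onto the span of the vectors $\tilde v_i$, $i\in a$. For an edge, $P_a\preceq(\tilde v_i\tilde v_i^T+\tilde v_j\tilde v_j^T)/(1-\rho_0)$. Thus $\sum\mu_a=O(1)$ and $\sum\mu_aP_a\preceq O(\lambda)\,\mathrm{Id}$.

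Let $|b_a|=O(\mu_a)$. If each vector $r_a$ is in the range of $P_a$, and each function $f_a$ depends only on $P_ag$, then

$$\Big|\sum b_ar_a\Big|^2\le O(\lambda)\sum|b_a||r_a|^2,\qquad \mathrm{Var}\Big(\sum b_af_a\Big)\le O(\lambda)\sum|b_a|\,\mathrm{Var}f_a.\tag{8}$$

For the first inequality put $r=\sum b_ar_a$, and apply Cauchy–Schwarz to $|r|^2=\sum b_a\,r_a(P_ar)$. For the second, apply the same argument in each positive Hermite degree. The component of $f_a$ there is a tensor in the range of $P_a\otimes\mathrm{Id}$.

Let $\chi_a(g,\tau)=\prod_{i\in a}y(g,\tau)_i$. The relative size error is $S(g,\tau)=\frac1k\sum_{i\in I}(\chi_i(g,\tau)-y_i)$. By (8), $\|S(g,0)\|_2=O(\sqrt\lambda)$. With Lemma 2.1(c) this proves the first assertion of Lemma 2.5.

We also need the geometric Brascamp–Lieb inequality [Bal89], in the following Gaussian form. If unit vectors $r_i$ and numbers $c_i>0$ satisfy $\sum c_ir_ir_i^T\preceq\mathrm{Id}$, then $E\prod f_i(gr_i)^{c_i}\le\prod(Ef_i(gr_i))^{c_i}$ for all $f_i\ge0$. (To obtain this from the usual form, complete the sum to $\mathrm{Id}$, using constant functions for the added vectors, and apply the usual form to $f_i\phi$.) Take $c_i=1/(k\Lambda)$ and $f_i=e^{u\Lambda(\chi_i-y_i)}$. Hoeffding's lemma then gives

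$$E\,e^{uS(g,0)}\le e^{O(\lambda u^2)}\qquad\text{for all real }u.\tag{9}$$

**Setting up :** Assume now that $|I|\ge k/2$. Then $\sigma=\frac d{d\tau}E[S(g,\tau)]\big|_{\tau=0}=\frac1k\sum_{i\in I}\phi(t_i)$ is $\Theta(1)$. Define $R$ by

$$F(y(g,\tau))=R(g,\tau)+\nu S(g,\tau)-J(g,\tau),\qquad J=\kappa\sum_{ij\text{ steep}}w_{ij}\chi_i\chi_j ,$$

where the number $\nu$ is chosen so that $E[R(g,\tau)]$ has derivative zero at $\tau=0$.

For each term there is a vector $n_a$ of length $O(1)$ with $n_a\tilde v_i=1$ for $i\in a$. Then $\chi_a(g,\tau)=\chi_a(g-\tau n_a,0)$. Differentiating the Gaussian density shows that the first three derivatives of $E[\chi_a(g,\tau)]$ are $O(1)$. Hence $\nu=O(1)$. Both $R$ and $S$ thus have the form $\text{const}+\sum b_a\chi_a$ with $|b_a|=O(\mu_a)$. Also $W=E[R(g,0)-J(g,0)]$.

**Smoothing :** Let $h=\lambda^{1/3}$, and write $g=\sqrt{1-h^2}\,g_1+hg_2$ with independent standard Gaussian vectors $g_1,g_2$. A bar denotes expectation given $g_1$, as in $\bar R(\tau)=E[R(g,\tau)\mid g_1]$.

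Let $g'$ be obtained from $g$ by resampling $g_2$. For fixed $\tau$,

$$E\,\mathrm{Var}(\chi_a(g,\tau)\mid g_1)=\tfrac12\Pr[\chi_a(g,\tau)\ne\chi_a(g',\tau)]=O(h).$$

This also holds when $\tau\in[-4h,4h]$ depends on $g_1$, since a projection falls within $4h$ of its threshold with probability $O(h)$. Applying (8) to $g_2$, we get for such $\tau$ and for $X\in\{R,S\}$

$$\|X(g,\tau)-\bar X(\tau)\|_2=O(\sqrt{\lambda h})=O(h^2).\tag{10}$$

For $l=1,2,3$, the derivative $\bar\chi_a^{(l)}(\tau)$ is $\pm(|n_a|/h)^l$ times the conditional covariance of $\chi_a(g,\tau)$ with the $l$-th Hermite polynomial in $g_2n_a/|n_a|$. Its second moment is therefore $O(h^{1-2l})$. By (8), $\bar X^{(l)}(\tau)$ has standard deviation $O(h^{2-l})$.

For $|\tau|\le4h$, the means of $\bar R'(\tau)$ and $\bar S'(\tau)-\sigma$ are $O(h)$, and the means of the higher derivatives are $O(1)$. Using $\sup|f|\le|f(0)|+\int|f'|$ on this interval, we obtain

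$$\big\|\sup|\bar R'|\big\|_2=O(h),\qquad\big\|\sup|\bar S'-\sigma|\big\|_2=O(h),\qquad\big\|\sup|\bar R''|\big\|_2=O(1).\tag{11}$$

**A cancellation :** We claim that $|E[\bar S(0)\bar R'(0)]|=O(\lambda)$. Fix $i\in I$ and a term $a$, and let $r=(1-h^2)P_a\tilde v_i$. Conditioning $g'\tilde v_i$ on $P_ag$ gives

$$E[(\bar\chi_i(0)-y_i)\bar\chi_a(\tau)]=E[\psi(P_ag)\chi_a(g,\tau)],\qquad\psi(\zeta)=\Phi\Big(\frac{t_i-r\zeta}{\sqrt{1-|r|^2}}\Big)-\Phi(t_i).$$

We have $\psi(\zeta)=-\phi(t_i)\,r\zeta+O(|r|^2(1+|\zeta|^2))$. This is Taylor's formula if $|r|\le1/2$, and is trivial otherwise.

The derivative of the expectation at $\tau=0$ is $\int\psi\,d\pi_a$. Here $\pi_a$ is the Gaussian surface measure on the boundary of $\{\chi_a(\cdot,0)=1\}$ in the range of $P_a$. This boundary is a point or two rays, so $\int(1+|\zeta|^2)\,d\pi_a=O(1)$.

Put $r_a=\int\zeta\,d\pi_a$, and let $b_a$ be the coefficients of $R$. Summing over $i$ and $a$,

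$$E[\bar S(0)\bar R'(0)]=-(1-h^2)\Big(\sum_i\frac{\phi(t_i)}k\tilde v_i\Big)\Big(\sum_ab_ar_a\Big)+O\Big(\frac1k\sum_i\sum_a\mu_a|P_a\tilde v_i|^2\Big).$$

Both vectors have length $O(\sqrt\lambda)$ by (8). The last term is $O(\lambda|I|/k)=O(\lambda)$. This proves the claim.

**Shifting the threshold :** Let $T_0=-\bar S(0)/\sigma$, and let $T$ be the point of $[-h,h]$ nearest to $T_0$. By (9) and Jensen's inequality, $\Pr[|T_0|\ge u\sqrt\lambda]\le2e^{-cu^2}$. Hence $\|T_0^2\|_2=O(\lambda)$, and $\|T-T_0\|_2\le\|T_0^2\|_2/h=O(h^2)$. Taylor's formula, (11) and the claim give

$$E[\bar R(T)-\bar R(0)]\ge E[T_0\bar R'(0)]-\|T-T_0\|_2\|\bar R'(0)\|_2-\|T^2\|_2\big\|\sup|\bar R''|\big\|_2\ge-O(\lambda).$$

As $T$ depends only on $g_1$, this says that $E[R(g,T)]\ge E[R(g,0)]-O(\lambda)$.

To handle $J$, let $N(u)$ be the total steep degree of the vertices $i\in I$ with $|g\tilde v_i-t_i|\le u$. On $[-u,u]$ the function $J(g,\cdot)$ varies by at most $2N(u)$. By (8), $\|N(u)\|_2=O(\omega u+\sqrt{\lambda\omega u})=O(\omega u+\lambda)$. Therefore

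$$E[N(|T|)]\le\sum_{j\ge0}\Pr[|T|\ge j\sqrt\lambda]^{1/2}\,\|N((j+1)\sqrt\lambda)\|_2=O(\omega\sqrt\lambda+\lambda).$$

So the random variable $W_1=R(g,T)-J(g,T)$ has mean at least $W-O(\lambda+\omega\sqrt\lambda)$.

**Interpolating :** Let $\Delta=S(g,T)$ and $R_\pm=R(g,T\pm3h)-R(g,T)$. We have $|\bar S(T)|\le\sigma|T-T_0|+h\sup|\bar S'-\sigma|$. Hence (10) and (11) give

$$\|\Delta\|_2=O(h^2),\qquad\|R_\pm\|_2=O(h^2).$$

The increments $S(g,2h)-S(g,h)$ and $S(g,-h)-S(g,-2h)$ have mean at least $2c_1h$, for a constant $c_1>0$. Their variance is $O(h^4)$ by (8). Call the outcome *good* if both increments are at least $c_1h$ and $|\Delta|\le c_1h$. By Chebyshev's inequality this fails with probability $O(h^2)$.

If the outcome is not good, Lemma 2.1(c) applied to $y(g,T)$ gives a candidate with $F\ge W_1-O(|\Delta|)$. By Cauchy–Schwarz, these outcomes cost $O(h^2\cdot h)=O(\lambda)$ in expectation.

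If the outcome is good, then by the monotonicity of $S$ in $\tau$ there are a sign and a number $0\le\vartheta\le|\Delta|/(c_1h)\le1$ with

$$(1-\vartheta)S(g,T)+\vartheta S(g,T\pm3h)=0 .$$

The same combination of $y(g,T)$ and $y(g,T\pm3h)$ is a candidate. Apply Lemma 2.1(b) to it. The terms $\nu S$ cancel, and so

$$F\ge W_1-\vartheta\,\big(|R_+|+|R_-|+2N(4h)\big).$$

Since $\|\Delta/h\|_2=O(h)$, the expected cost is $O(h\,(h^2+\omega h+\lambda))=O(\lambda+\omega\sqrt\lambda)$. This proves the second assertion of Lemma 2.5. ∎

## B The value of a single edge

The notation of this appendix is local. Let $x=\Phi(s)$ and $y=\Phi(t)$. We use the standard formulas $\partial_x\Gamma_\rho=\Phi\big((t-\rho s)/\sqrt{1-\rho^2}\big)$ and $\partial_\rho\Gamma_\rho=f$, where $f$ is the joint normal density at $(s,t)$. The second gives

$$x-\Gamma_\rho(x,x)=\int_\rho^1\frac{e^{-s^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr.\tag{12}$$

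We also use the function

$$J(a)=\frac{2\Phi(a)-1}{2a\phi(a)}=\int_0^1e^{a^2(1-r^2)/2}\,dr,$$

which increases from 1 to $\infty$ on $a\ge0$.

**Lemma B.1** *Let $\Psi(m)=\Gamma_{-m/(1-m)}(m,m)$. On $(0,1/2)$ the function $\Psi(m)/m$ has a unique maximizer $q$, and its second derivative at $q$ is negative.*

**Proof :** Write $m=\Phi(-a)$, $b=1-2m$ and $w=a/\sqrt b$. Let $e=a\phi(a)/b=1/(2J(a))$. Differentiation gives

$$\Psi'=2\Phi(-w)-\frac{2\phi(a)\phi(w)}{\sqrt b\,(1+b)},$$

$$\Psi''=\frac{2\phi(w)}{\sqrt b\,(1+b)\phi(a)}\left[(1-e)^2+b(1-2e)-\frac{\phi(a)^2}b-\frac{2\phi(a)^2}{1+b}\right].$$

As $a$ grows, $b$ increases, $\phi(a)$ decreases, and $e$ decreases from $1/2$ to 0. So all four summands in the bracket increase, and the bracket goes from $-\infty$ to 2. Thus $\Psi''$ is positive up to some point $m_0$ and negative after it.

The function $m\Psi'-\Psi=m^2(\Psi/m)'$ has derivative $m\Psi''$. It tends to 0 as $m\to0$ and to $-\infty$ as $m\to1/2$. It therefore has a single zero $q>m_0$, at which its derivative is negative. ∎

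A *configuration* is a triple $(x,y,z)$ with $0<x,y<1$ that satisfies constraint (3). Its correlation is $\rho=(z-xy)/\varsigma$, where $\varsigma=\sqrt{x(1-x)y(1-y)}$. Define

$$\ell=\Gamma_\rho(x,y)-z,\qquad\mathcal E=\beta(x+y-2z)-\ell .$$

Both are invariant under the complementation $(x,y,z)\mapsto(1-x,1-y,1-x-y+z)$.

**Lemma B.2** *On configurations with $\rho\le0$ we have $\mathcal E\ge0$, with equality only at $(q,q,0)$ and its complement. Near $(q,q,0)$ we have $\mathcal E\ge c\,D(x,y,z)$.*

**Proof :** If $\rho=0$ then $\ell=0$. The same holds if $\rho=-1$, which happens only when $x+y=1$ and $z=0$. In both cases $\mathcal E>0$. Assume from now on that $-1<\rho<0$.

*Reduction to $x=y$.* Moving $x$ and $y$ towards each other, with $x+y$ and $z$ fixed, preserves constraint (3) and $-1<\rho<0$. We show that it increases $\ell$.

Let $x>y$. A dot denotes the derivative in the opposite direction, $\dot x=1$ and $\dot y=-1$. By the inequality of the means,

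$$\dot\rho=(x-y)\left[\frac1\varsigma+\frac\rho2\Big(\frac1{xy}+\frac1{(1-x)(1-y)}\Big)\right]\le\frac{(x-y)(1+\rho)}\varsigma .$$

Put $u=(t-\rho s)/\sqrt{1-\rho^2}$, $v=(s-\rho t)/\sqrt{1-\rho^2}$ and $d=(s-t)/2$. Then $\dot\ell=f\dot\rho-(\Phi(v)-\Phi(u))$, and

$$v^2-u^2=s^2-t^2,\qquad v-u=\frac{2d(1+\rho)}{\sqrt{1-\rho^2}},\qquad\phi(s)\phi(u)=\phi(t)\phi(v)=f\sqrt{1-\rho^2}.$$

A change of variables gives

$$\Phi(s)-\Phi(t)=(s-t)\sqrt{\phi(s)\phi(t)}\int_0^1\cosh\!\Big(\frac{r(s^2-t^2)}4\Big)e^{(s-t)^2(1-r^2)/8}\,dr.$$

The same formula holds for $(v,u)$, with the same $\cosh$ factor. Let $\Omega$ be the integral of that factor alone. For $(s,t)$ the integral is at most $\Omega J(d)$, by Chebyshev's inequality for oppositely monotone functions. For $(v,u)$ it is at least $\Omega$. Dividing the two formulas,

$$\Phi(v)-\Phi(u)\ge\frac{(x-y)(1+\rho)f}{\phi(s)\phi(t)J(d)} .$$

Next consider

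$$H(s)=\frac{\Phi(s)\Phi(-s)}{\phi(s)^2}=\int_0^\infty\!\!\int_0^\infty e^{s(a-b)-(a^2+b^2)/2}\,da\,db.$$

This function is even and strictly log-convex. Hence $\varsigma=\phi(s)\phi(t)\sqrt{H(s)H(-t)}\ge\phi(s)\phi(t)H(d)$. Altogether,

$$\dot\ell\le-\frac{(x-y)(1+\rho)f}{\phi(s)\phi(t)}\left(\frac1{J(d)}-\frac1{H(d)}\right).$$

For $d>0$ we have $2d\,(H(d)-J(d))=H'(d)>0$, so $\dot\ell<0$. Moreover $H(0)=\pi/2>J(0)$. Near $(q,q,0)$ we therefore have, with $m=(x+y)/2$,

$$\mathcal E(x,y,z)\ge\mathcal E(m,m,z)+c\,(x-y)^2.\tag{13}$$

*The case $x=y$.* Here $x-z=(1-\rho)x(1-x)$, and

$$\mathcal E=(x-z)\big(Q(x,\rho)-1+2\beta\big),\qquad\text{where } Q(x,\rho)=\frac{x-\Gamma_\rho(x,x)}{(1-\rho)x(1-x)}.$$

Applying (12) at $\rho$ and at 0,

$$(1-\rho)Q(x,\rho)=1+\frac{\int_\rho^0e^{s^2r/(1+r)}(1-r^2)^{-1/2}\,dr}{\int_0^1e^{s^2r/(1+r)}(1-r^2)^{-1/2}\,dr}.$$

As $s^2$ grows the numerator decreases and the denominator increases, so $Q$ has a negative derivative in $s^2$.

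Constraint (3) says that $m_\rho\le x\le1-m_\rho$, where $m_\rho=-\rho/(1-\rho)$. Therefore

$$Q(x,\rho)\ge Q(m_\rho,\rho)=1-\Psi(m_\rho)/m_\rho\ge1-2\beta .$$

Equality requires $m_\rho=q$ and $x\in\{q,1-q\}$. This proves the first assertion.

Near $(q,q,0)$ the two inequalities have slack at least $c\,(x-m_\rho)$ and $c\,(m_\rho-q)^2$ respectively, the latter by Lemma B.1. Since $z=x(1-\rho)(x-m_\rho)$, we get $\mathcal E(x,x,z)\ge c\,(z+(x-q)^2)$. Together with (13) this proves the second assertion. ∎

**Proof of Lemma 2.6 :** Write $(x,y,z)=(x_i,x_j,z_{ij})$. The value of the edge is $u_{ij}-\kappa\ell$, where $\ell$ is to be read as $xy-z$ if an end is inactive. We must show that $\beta u_{ij}-\ell\ge c\,u_{ij}D_{ij}$. Note that $u_{ij}\le1$ and $D_{ij}\le3$.

Suppose that an end is inactive. We claim that $\ell\le2\delta(x+y-2z)$, which is at most $\beta u_{ij}/2$. By complementation we may assume that $x<\delta$, and we may also assume that $\ell>0$. Then $x+y-2z\ge y(1-x)\ge y/2$, while $\ell\le\delta y$.

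Suppose that both ends are active and $\rho\ge0$. The Hermite expansion and Cauchy–Schwarz give $\Gamma_\rho(x,y)-xy\le\rho\varsigma$. That is, $\ell\le0$.

The remaining configurations, with active ends and $\rho\le0$, form a compact set. On it $\beta u_{ij}-\ell$ equals $\mathcal E$ for $\kappa=2$, and $\mathcal E+\beta z$ for $\kappa=1$. By Lemma B.2 this continuous function vanishes only where $D_{ij}=0$, is at least $c\,D_{ij}$ near those points, and is positive elsewhere. The lemma follows by compactness. ∎
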